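\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cvrg}{\operatorname{cvrg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{PCE: Population-Calibrated Evaluation of\\ Regression Discontinuity Inference}
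\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Confidence intervals for regression discontinuity designs have recently been compared on simulators trained to mimic real datasets. We ask when data without ground truth can reveal the average coverage that a method attains across real applications. We first study a Gaussian model with known variances, a fine and regular design shared by all applications, and regression functions in a fixed H\"older ball of order $s$. There, fitting a separate simulator to each dataset is inconsistent, however many datasets are used. But if a simulator from the model matches the distribution of \emph{whole datasets} to within $\eps$ in every one-dimensional projection, it reproduces the coverage of all shift-equivariant intervals at once to within $\eps^{2s/(2s+1)-o(1)}$, plus a discretization term. From $K$ applications we construct a simulator with coverage error $K^{-s/(2s+1)+o(1)}$. Both exponents are sharp, and the second cannot be improved even if the $K$ datasets are replications of one study. We then drop Gaussian errors, the shared design and equivariance. Given $s$ and a sufficiently large held-out sample in each application, an explicit estimator attains the same rate for any one method whose acceptance curve is a Gaussian convolution.
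\end{abstract}

\section{Introduction}

A researcher with a regression discontinuity design (RDD) can choose among several automated confidence intervals \citep{CCT,AK20,GIW}. Existing theory does not settle the choice, because an interval that is valid over a whole smoothness class cannot become much shorter when the data look smooth \citep{Low,AK18}. One would like to know how often each interval covers in the applications that actually arise. That frequency cannot be counted, since the true effect is never observed.

\citet{GIW} address this difficulty by simulation. Following \citet{AIMM}, they train Wasserstein generative adversarial networks (WGANs) separately on twelve applications. They then compare their partially linear regression discontinuity (PLRD) intervals with other methods on the synthetic data. They recommend this exercise as a general way to evaluate econometric methods, on the grounds that the synthetic data cannot be told apart from the originals. They also caution that it presumes the real data are not adversarial.

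This leaves a basic question open. Can data without ground truth reveal real coverage, and if so, in what sense must a simulator resemble them? There is reason for doubt. Coverage is a nonlinear function of the ratio of bias to standard error, no single dataset pins that ratio down, and each further dataset brings its own unknown regression function.

We show that real coverage can be learned, and we find the optimal exponent in the number $K$ of applications. We call our approach population-calibrated evaluation (PCE). Let $s$ be the smoothness of the regression functions, and let $r=2s/(2s+1)$. Our first three findings concern a Gaussian model with known variances, a fixed H\"older ball, and a shared design that is regular and fine enough.
\begin{enumerate}[itemsep=1pt]
\item \emph{Calibrating to one dataset at a time is inconsistent.} For every such generator, average simulated coverage has a worst-case bias that does not shrink with $K$ (Theorem~\ref{thm:lower}). For fixed-weight local linear intervals and generators that use the correct noise, cubic regression functions already produce such a bias (Proposition~\ref{prop:cubic}).
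\item \emph{Calibrating to the population of datasets works for all methods at once.} Treat each dataset as a single observation. Suppose that no linear summary separates simulated from real datasets by more than $\eps$. Then simulated coverage is correct to within $\eps^{r-o(1)}$, up to discretization, for every interval that is equivariant to shifts of the treatment effect (Theorem~\ref{thm:transfer}).
\item \emph{Such a simulator can be learned with error $K^{-r/2+o(1)}$,} given only an upper limit on $s$ (Theorem~\ref{thm:sim}). Optimizing over it yields an interval that asymptotically has nominal coverage across applications, and the least expected length among such equivariant intervals of bounded length (Corollary~\ref{cor:best}). The exponents $r$ and $r/2$ are sharp (Theorem~\ref{thm:lower}).
\end{enumerate}
Our fourth finding allows different designs and sample sizes, and arbitrary independent errors with bounded variance.
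\begin{enumerate}[resume]
\item \emph{An explicit score attains the same rate for a given method} (Theorem~\ref{thm:score}). It needs $s$, a large enough held-out sample, and a smoothness condition on the method's acceptance curve. That condition can be enforced by adding a small Gaussian shift to the interval.
\end{enumerate}
The rate $K^{-s/(2s+1)}$ is the one at which the treatment effect could be estimated by pooling $K$ replications of a single study. For measuring average coverage, then, $K$ different studies are as informative as $K$ replications, up to a factor $K^{o(1)}$. Under the third-order smoothness used by PLRD the rate is $K^{-3/7+o(1)}$.

These results come with two qualifications. They concern coverage on average over applications, and give no guarantee for any particular one. They are also asymptotic in $K$, with constants far too large to certify a comparison based on a dozen datasets. We report no numerical experiments.

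\section{The PCE Simulator}\label{sec:pce}

Consider a sharp RDD with cutoff $0$, treatment $W_i=\mathbf 1\{x_i\ge0\}$ and conditional response functions $\mu=(\mu_0,\mu_1)$. The target is $\tau(\mu)=\mu_1(0)-\mu_0(0)$. We begin with the Gaussian model that underlies bias-aware inference \citep{AK18}.

\begin{assumption}\label{as:gauss}
The points $x_1,\dots,x_n\in[-1,1]$ are fixed, and $Y_i=\mu_{W_i}(x_i)+\sigma_iZ_i$ with known $\sigma_i>0$ and independent standard normal $Z_i$. Outcomes are scaled so that $\nu=\sum_i\sigma_i^{-2}\delta_{x_i}$ is a probability measure. For some $\kappa,\Delta>0$, every interval $U\subset[-1,1]$ of length $|U|\ge\Delta$ satisfies $\kappa|U|\le\nu(U)\le|U|/\kappa$.
\end{assumption}

A regular grid with equal variances has $\kappa=1/4$ and $\Delta$ of order $1/n$. For $s>0$ let $q=\lceil s\rceil-1$. We write $\cM(s,B)$ for the set of pairs $\mu$ of functions on $[-1,1]$ such that, for $w=0,1$,
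\[
\max_{0\le i\le q}\|\mu_w^{(i)}\|_\infty\le B,\qquad |\mu_w^{(q)}(x)-\mu_w^{(q)}(y)|\le B|x-y|^{s-q}.
\]
Given our scaling, $B$ is a signal-to-noise ratio for the analysis window. None of our constants depends on $n$.

We call $\bY=(Y_i/\sigma_i)_{i\le n}$ a \emph{dataset}. Its law is $\mathcal N(\theta(\mu),I_n)$, where $\theta(\mu)=(\mu_{W_i}(x_i)/\sigma_i)_{i\le n}$. We also write
\[
\bw=(W_i/\sigma_i)_{i\le n},\qquad \theta^\circ(\mu)=\theta(\mu)-\tau(\mu)\bw .
\]
Note that $\|\bw\|\le1$, and that $\|\theta(\mu)\|\le B$ on $\cM(s,B)$.

A \emph{population of applications} is a probability distribution $G$ on $\cM(s,B)$. An application draws $\mu\sim G$ and then a dataset. Let $P_G$ be the law of $\bY$, and let $Q_G$ be the law of the unobserved vector $\bY-\tau(\mu)\bw$. A \emph{simulator} is another distribution $G'$ on regression functions, used in the same way.

An interval $I$, possibly randomized, is \emph{equivariant} if $I(y+t\bw)=I(y)+t$ for all $y$ and $t$. Thus adding $t$ to every treated outcome moves the interval by $t$. This holds for local polynomial intervals whose tuning parameters are computed from residuals and derivative estimates. It also holds for PLRD, including its pretest and cross-fitting, when the floor on its curvature estimate is held fixed. We write $\cvrg(I;G)=\P_G\{\tau(\mu)\in I(\bY)\}$, and $\cvrg(I;\mu)$ when $G$ is a point mass.

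For two laws $P,P'$ on $\R^n$ and a unit vector $v$, let $F_v,F_v'$ be the distribution functions of $v^\top\bY$. Set
\[
d_v(P,P')=\min\Big\{\sup_y|F_v(y)-F_v'(y)|,\ \int|F_v(y)-F_v'(y)|\,dy\Big\},\qquad d=\sup_{\|v\|=1}d_v .
\]
This is a weak discrepancy. It is at most the total variation distance, and at most the Wasserstein distance that a WGAN critic would measure if it were shown whole datasets. Our first result is that it controls the coverage of every equivariant method.

\begin{theorem}\label{thm:transfer}
Let Assumption~\ref{as:gauss} hold, and let $s>0$ and $0<a<2s/(2s+1)$. There is a constant $C=C(s,a,\kappa)$ such that, for all $B\ge1$ and all distributions $G,G'$ on $\cM(s,B)$,
\begin{equation}\label{eq:transfer}
\sup_{I\ \mathrm{equivariant}}\big|\cvrg(I;G)-\cvrg(I;G')\big|\ \le\ \TV(Q_G,Q_{G'})\ \le\ e^{CB^2}\big\{d(P_G,P_{G'})^a+\Delta^s\big\}.
\end{equation}
\end{theorem}

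The right side involves only observable datasets, while the left side involves the unobserved effects. The bound on $\TV(Q_G,Q_{G'})$ also covers the joint distribution of the lengths and estimation errors of any collection of equivariant methods.

To train a simulator we use finitely many directions $v$. Fix a polynomial degree $p$, and consider integers $j\ge0$ with $2^{-j}\ge(2p+1)\Delta$. Split $[-1,1]$ into left-closed cells of length $2^{-j}$, with the point $1$ placed in the last cell. Let $\Pi_j$ be the orthogonal projection onto vectors $(f(x_i)/\sigma_i)_{i\le n}$ for which $f$ is a polynomial of degree at most $p$ on each cell. Let $\gamma_j^\top\bY$ be the estimate of the jump given by Lemma~\ref{lem:weights}, with bandwidth $2^{-j}$ and masses $\sigma_i^{-2}$. Define
\begin{equation}\label{eq:A}
L_j=\Pi_j-\bw\gamma_j^\top,\qquad A_0=L_0,\qquad A_j=L_j-L_{j-1}\quad(j\ge1).
\end{equation}
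Then $L_j\bY$ estimates $\theta^\circ(\mu)$ at resolution $2^{-j}$. Fix singular value decompositions of $A_0,\dots,A_J$, and collect the right singular vectors that have nonzero singular values. Let $\cV_{J,M}$ consist of all nonzero sums $\pm v_1\pm\dots\pm v_m$ of $m\le M$ such vectors, repetitions allowed, rescaled to unit length. Algorithm~\ref{alg:pce} returns the smoothest simulator that matches the real datasets in these directions.

\begin{algorithm}[ht]
\caption{Population-calibrated simulator}\label{alg:pce}
\textbf{Input:} Datasets $\bY_1,\dots,\bY_K$, the design resolution $\Delta$, and an integer upper limit $\bar s$ on smoothness.

\textbf{Output:} A simulator $\wh G$.
\begin{algorithmic}[1]
\State Set $p=\bar s-1$, $M=\lceil\log K\rceil$, $B_K=(\log K)^{1/4}$ and $\eps_K=(\log K)^2/\sqrt K$.
\State Let $J$ be the largest integer with $2^{-J}\ge\max\{1/K,(2p+1)\Delta\}$.
\State Call $G'$ \emph{accepted} if, for every $v\in\cV_{J,M}$, the distribution function of $v^\top\bY$ under $P_{G'}$ is uniformly within $\eps_K$ of the empirical distribution function of $v^\top\bY_1,\dots,v^\top\bY_K$.
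\State Find the largest $\wh s\in\{1/M,2/M,\dots,\bar s\}$ for which some $G'$ on $\cM(\wh s,B_K)$ is accepted. Return any such $G'$ as $\wh G$. If there is none, return an arbitrary simulator.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sim}
Let Assumption~\ref{as:gauss} hold with $\Delta\le K^{-1/(2s+1)}$. Let $\bY_1,\dots,\bY_K$ be independent draws from $P_G$, where $G$ is a distribution on $\cM(s,B)$ and $0<s\le\bar s$. For every $0<a<2s/(2s+1)$ and all $K\ge K_0(s,B,a,\bar s,\kappa)$, with probability at least $1-1/K$,
\[
\sup_{I\ \mathrm{equivariant}}\big|\cvrg(I;\wh G)-\cvrg(I;G)\big|\ \le\ \TV(Q_{\wh G},Q_G)\ \le\ K^{-a/2}.
\]
\end{theorem}

On a regular grid, the condition on $\Delta$ allows $K$ up to order $n^{2s+1}$. We make no claim that the algorithm can be run efficiently.

Because the guarantee is uniform over methods, it still holds for a method that was designed by looking at the simulator. This addresses the concern about researcher tuning raised by \citet{GIW}. It also gives an asymptotic answer, within the present model, to their question of how to obtain short intervals that are valid in realistic settings.

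\begin{corollary}\label{cor:best}
Let $\mathcal I$ be the class of randomized equivariant intervals of length at most $\bar L$, and suppose that one of them has coverage at least $1-\alpha/2$ under $G$. Let $L^*(G)$ be the infimum of expected length under $G$ over $I\in\mathcal I$ with $\cvrg(I;G)\ge1-\alpha$. Suppose that $\TV(Q_{\wh G},Q_G)\le\delta\le\alpha/2$. If $\wh I\in\mathcal I$ has, under $\wh G$, coverage at least $1-\alpha$ and expected length at most $L^*(\wh G)+\bar L\delta$, then on a new application from $G$,
\[
\cvrg(\wh I;G)\ge1-\alpha-\delta,\qquad \E_G|\wh I|\le L^*(G)+(3+2/\alpha)\bar L\delta .
\]
\end{corollary}

We note that levels, slopes and effects need not be bounded if attention is restricted to methods that are equivariant to adding a linear function on each side of the cutoff. One can replace each dataset by its residual from the two weighted linear fits, plus fresh standard normal noise in the fitted subspace. The result follows the same model with $\mu$ detrended, and coverage is unchanged. Only the detrended functions then have to lie in $\cM(s,B)$.

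\subsection{Heterogeneous applications}\label{sec:het}

Real applications differ in sample size, design and noise distribution. We now drop Assumption~\ref{as:gauss} and evaluate one given method on $K$ independent applications. We condition on the running variables and treat the regression functions as fixed. Outcomes are independent with means $\mu_{W_i}(x_i)$. In application $k$ some observations are held out, and the method computes an interval $I_k$ from the others. Our goal is to estimate
\[
\bar c=\frac1K\sum_{k=1}^K\P(\tau_k\in I_k).
\]
Let $H=(\log K)^{1/(2s+1)}$ and $\Delta_K=K^{-1/(2s+1)}$. In the next two assumptions the units of measurement may vary across applications, but the constants $s,A,\varsigma>0$ and $\zeta\ge0$ do not.

\begin{assumption}\label{as:het}
In each application, $\mu_0$ and $\mu_1$ are each within $A|x|^s$ of a polynomial of degree less than $s$ on $[-H,H]$. For some $N\ge(\log K)^2/\Delta_K$, which may depend on the application, the held-out outcomes have variance at most $N$, and every interval $U\subset[-H,H]$ with $|U|\ge\Delta_K$ contains at least $N|U|/A$ held-out observations.
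\end{assumption}

\begin{assumption}\label{as:curve}
Each acceptance curve $t\mapsto\P(t\in I_k)$ is uniformly within $\zeta$ of the convolution of a $[0,1]$-valued function with the $\mathcal N(0,\varsigma^2)$ density.
\end{assumption}

Assumption~\ref{as:het} describes the usual RDD in rescaled form. Take $n$ observations with a density bounded below near the cutoff, bounded variances and a fixed smoothness bound, and hold out any fixed fraction. Measure the running variable in multiples of $n^{-1/(2s+1)}$ and the outcome in multiples of $n^{-s/(2s+1)}$. Then $N$ is of order $n^{2s/(2s+1)}$, and the assumption holds with high probability when $K\le n^{2s-\eta}$ for some $\eta>0$.

Assumption~\ref{as:curve} holds with $\zeta=0$ for a fixed-length interval with a Gaussian center whose standard error is at least $\varsigma$. It holds with $\zeta\to0$ for methods that converge in distribution to such an interval. It also holds with $\zeta=0$ for \emph{any} method once its interval is shifted by independent $\mathcal N(0,\varsigma^2)$ noise. Here $\varsigma$ can be a small fixed fraction of the standard error, and it is the shifted interval that is evaluated.

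Set
\begin{equation}\label{eq:tuning}
M=\lceil16\log K\rceil,\qquad J=\Big\lfloor\frac{\log_2K}{2s+1}\Big\rfloor,\qquad \Omega=\frac{4\sqrt{\log K}}{\varsigma}.
\end{equation}
In each application we proceed as follows.
\begin{enumerate}[itemsep=1pt]
\item Sort the held-out observations by the running variable and deal them cyclically into $2M$ folds. In fold $l$, compute the estimates $\wh\tau^{(l)}_j$ of Lemma~\ref{lem:weights} with degree $\lceil s\rceil-1$, equal masses, and bandwidths $H2^{-j}$ for $j=0,\dots,J$.
\item Let $\wt\tau$ be a median of $\wh\tau_0^{(M+1)},\dots,\wh\tau_0^{(2M)}$. For $l\le M$ set $D_0^{(l)}=\wh\tau_0^{(l)}-\wt\tau$, and $D_j^{(l)}=\wh\tau_j^{(l)}-\wh\tau_{j-1}^{(l)}$ for $j\ge1$.
\item With $V(t)=2\{\cos(t/2)-\cos t\}/(\pi t^2)$, let $g(t)=\int_I\Omega V(\Omega(t-u))\,du$. Compute the score
\begin{equation}\label{eq:score}
S=g(\wt\tau)+\sum_{m=1}^M\frac{g^{(m)}(\wt\tau)}{m!}\,U_m,\qquad U_m=\sum_{j_1+\dots+j_m\le J}\ \prod_{l=1}^mD^{(l)}_{j_l}.
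\end{equation}
\end{enumerate}
Our estimate $\wh c$ is the average of the $K$ scores, truncated to $[0,1]$.

\begin{theorem}\label{thm:score}
Under Assumptions~\ref{as:het} and~\ref{as:curve}, for every $0<a<2s/(2s+1)$ and all $K\ge K_0(s,a,A,\varsigma)$,
\[
\E|\wh c-\bar c|\le K^{-a/2}+4\zeta .
\]
\end{theorem}

Here $s$ is the smoothness that the evaluator is willing to assume, and it need not be the smoothness that motivated the method. The fraction of the reported intervals that actually contain their effects has mean $\bar c$ and variance at most $1/(4K)$. Hence $\wh c$ estimates that fraction at the same rate.

\subsection{Lower bounds}

We return to the Gaussian model. Consider any scheme that trains a generator on one dataset and simulates the coverage of $I$ from it. Averaged over its random seeds, the scheme reports a number $\wt c(\bY)\in[0,1]$. The next result shows that all such schemes are biased, and that our exponents cannot be improved for any reasonable interval.

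\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:gauss} hold, and let $s,B,\bar L>0$. Let $I$ be any equivariant interval that, on pure noise $(\mu=0)$, has coverage at least $1/2$ and expected length at most $\bar L$. There are $c,h_*>0$, depending only on $(s,B,\kappa,\bar L)$, for which the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For each $h\in[\Delta,h_*]$ there are $\mu,\mu'\in\cM(s,B)$, both with constant treatment effects, such that
\[
\|\theta(\mu)-\theta(\mu')\|\le h^{s+1/2},\qquad|\cvrg(I;\mu)-\cvrg(I;\mu')|\ge ch^s .
\]
In particular, Theorem~\ref{thm:transfer} is false for every $a>2s/(2s+1)$.
\item Suppose $\Delta\le K^{-1/(2s+1)}\le h_*$. For any estimator of $\cvrg(I;G)$ based on $K$ datasets, there is a point mass $G$ on $\cM(s,B)$ under which its error is at least $cK^{-s/(2s+1)}/2$ with probability at least $0.3$.
\item Suppose $\Delta\le h_*$. For every measurable $\wt c:\R^n\to[0,1]$ there is a $\mu\in\cM(s,B)$ such that, for every $K$,
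\[
\Big|\E_\mu\Big[\frac1K\sum_{k=1}^K\wt c(\bY_k)\Big]-\cvrg(I;\mu)\Big|\ge ch_*^s/4 .
\]
\end{enumerate}
\end{theorem}

All three parts use constant treatment effects, so partial linearity does not remove these limits. The proof of (b) also shows that the exponent in Theorem~\ref{thm:score} is sharp. The score \eqref{eq:score} escapes part (c) because it is not confined to $[0,1]$, as any simulated frequency must be.

One might hope that part (c) matters only for adversarial regression functions. The next result shows otherwise. We write $\Phi$ for the standard normal distribution function.

\begin{proposition}\label{prop:cubic}
Under Assumption~\ref{as:gauss}, let $I=\gamma^\top\bY\pm\chi$ with fixed $\gamma\ne0$ and $\chi>0$. Let $\wt c(\bY)$ be the coverage of $I$ under regression functions fitted to $\bY$ in any way, with noise drawn from the correct law. Let $\mu^*$ be such that $\gamma^\top\theta(\mu^*)\neq\tau(\mu^*)$. If $\delta$ is the larger of the absolute biases of $\wt c$ at $0$ and at $\mu^*$, then
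\[
\delta+\Phi\big(\Phi^{-1}(\delta)+\|\theta(\mu^*)\|\big)\ \ge\ \cvrg(I;0)-\cvrg(I;\mu^*)\ >\ 0 .
\]
\end{proposition}

Thus $\delta$ is bounded away from zero, uniformly over generators. For local linear regression one may take $\mu_0^*(x)=\mu_1^*(x)=x^3$. These results do not show that the coverages reported by \citet{GIW} are wrong. They show that better per-dataset generators and more datasets cannot make that type of evaluation consistent over the model.

\section{Relationship to Existing Methods}

Simulations tailored to a given dataset were advocated by \citet{HLW} and \citet{BDM}, and were implemented with WGANs by \citet{AIMM}. \citet{AKS} showed that the first two designs can select the wrong estimator when they fail to reproduce its bias. Theorem~\ref{thm:lower}(c) establishes a related failure for every per-dataset generator. Its proof is a two-point argument of the kind used by \citet{Donoho} and \citet{Low}. Within one dataset, \citet{LMR} can refute nominal coverage for certain causal functionals by estimating part of the bias. With many datasets we estimate coverage itself. We are not aware of earlier minimax results for this problem.

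Averaging coverage over a population of problems is the empirical Bayes point of view. \citet{AKP}, \citet{IW}, \citet{KS} and \citet{Xie} develop inference from it. In their leading models each unit supplies an unbiased Gaussian measurement of its parameter. An RDD supplies no such measurement, and the tradeoff between bias and variance is what produces our exponents. The acceptance step of Algorithm~\ref{alg:pce} applies the distribution-function bands used by \citet{IW} to many projections.

Our laws $P_G$ are Gaussian mixtures of arbitrarily large dimension. \citet{DM} estimate such mixtures at polynomial rates using Hermite series, under a stretched-exponential decay condition on the covariance of the random function. We take the use of Hermite moments and moment tensors from this literature, in particular from \citet{WY} and \citet{DWYZ}. Recent work of \citet{JG} and \citet{LM} compares different divergences between one pair of Gaussian mixtures. Theorem~\ref{thm:transfer} instead compares two different pairs. They are related by the map $\theta(\mu)\mapsto\theta^\circ(\mu)$, which is not Lipschitz uniformly in the design.

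The restriction $j_1+\dots+j_m\le J$ in \eqref{eq:score} is the sparse tensor construction of \citet{Smolyak}. \citet{ST} use it for moments of random fields, and a similar truncation appears in higher-order influence functions \citep{RLTV}. Estimating the terms of a Taylor series by products over independent folds is also a known device \citep{KL}, and our pilot is the median-of-means estimator of \citet{NY}. Our contribution is to show that these corrections can be summed over a growing number of orders with no loss in the exponent. That is what allows coverage to be estimated at the pooled rate.

\section{Formal Results}\label{sec:formal}

Two propositions underlie the upper bounds. The first is a version of Theorem~\ref{thm:transfer} that uses finitely many directions.

\begin{proposition}\label{prop:key}
Let Assumption~\ref{as:gauss} hold, and let $0<s\le p+1$, $0<a<2s/(2s+1)$ and $B\ge1$. Let $J\ge0$ and $M\ge1$ be integers with $2^{-J}\ge(2p+1)\Delta$. If $G,G'$ are distributions on $\cM(s,B)$ with $d_v(P_G,P_{G'})\le\eps$ for all $v\in\cV_{J,M}$, then
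\[
\TV(Q_G,Q_{G'})\le e^{CB^2}\big(\eps^a+2^{-Js}+e^{-M}\big),\qquad C=C(s,a,p,\kappa).
\]
\end{proposition}

The proof splits the $m$-th moment of $\theta^\circ(\mu)$ into terms indexed by resolution levels $\bj=(j_1,\dots,j_m)$. Write $|\bj|=j_1+\dots+j_m$. Apart from factors that depend on $m$, smoothness bounds each term by $2^{-s|\bj|}$, and the observed data bound its discrepancy by about $\eps2^{|\bj|/2}$. This is the same tradeoff for every $m$, so high moments have the same exponent as the mean.

The second proposition analyzes the score \eqref{eq:score} without reference to RDDs.

\begin{proposition}\label{prop:general}
Consider $K\ge3$ independent applications, each with a real parameter $\tau$ and an interval $I$ satisfying Assumption~\ref{as:curve}. Let $M,J,\Omega$ be as in \eqref{eq:tuning}. Suppose that in each application the $2M$ vectors $(\wh\tau^{(l)}_0,\dots,\wh\tau^{(l)}_J)$ and $I$ are mutually independent, and that
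\begin{equation}\label{eq:tradeoff}
|\E\wh\tau_j^{(l)}-\tau|\le\rho\,2^{-js},\qquad\operatorname{Var}(\wh\tau_j^{(l)})\le\rho^22^j .
\end{equation}
Then, for $0<\eta<s$ and some $C=C(s,\eta,\varsigma)$,
\[
\E|\wh c-\bar c|\le C\exp\big(C\rho\sqrt{\log K}\big)\,K^{-(s-\eta)/(2s+1)}+4\zeta .
\]
\end{proposition}

The bound is useful when $\rho=o(\sqrt{\log K})$. Splitting a sample into order $\log K$ folds at a fixed bandwidth would just violate this condition. However, each fold can start from a wider bandwidth, and this gives $\rho$ of order $(\log K)^{s/(2s+1)}$.

\section{Extensions}

Proposition~\ref{prop:general} applies to any estimand for which \eqref{eq:tradeoff} can be verified. Regression kink designs and conditional average treatment effects at a point are natural candidates.

Several questions remain open. We have not determined the factor $K^{o(1)}$ between our upper and lower bounds, or the best dependence on $B$ in \eqref{eq:transfer}. We do not know whether a simulator that is valid for all methods at once can be learned at the same rate when the noise distribution is unknown. Finally, we assume that datasets enter the corpus without regard to their realized noise. A corpus of published studies would also require a model of selection.

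\appendix

\section{Proofs of the Main Results}

Constants $C$ may change from line to line, and depend only on the quantities allowed in the statement being proved. Tensors carry the Euclidean (Frobenius) norm. We repeatedly use
\begin{equation}\label{eq:gaussTV}
\TV\big(\mathcal N(u,I),\mathcal N(u',I)\big)=2\Phi(\|u-u'\|/2)-1\le\|u-u'\| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:transfer}}

By equivariance, $\tau\in I(\bY)$ if and only if $0\in I(\bY-\tau\bw)$. Hence $\cvrg(I;G)$ is the integral of a fixed $[0,1]$-valued function against $Q_G$. This gives the first inequality.

For the second, let $p=\lceil s\rceil-1$. If $(2p+1)\Delta>1$, the bound is trivial for large $C$. Otherwise take the largest $J$ with $2^{-J}\ge(2p+1)\Delta$, so that $2^{-Js}\le C\Delta^s$. Apply Proposition~\ref{prop:key} with $\eps=d(P_G,P_{G'})$ and let $M\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:key}}

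Write $\theta=\theta(\mu)$ and $\Lambda=G-G'$.

\emph{Step 1: Reduction to moments.} Let $\wt Q_G$ be the law of $L_J\theta+Z$, where $\mu\sim G$ and $Z\sim\mathcal N(0,I_n)$ are independent. By \eqref{eq:gaussTV} and Lemma~\ref{lem:matrices}, $\TV(Q_G,\wt Q_G)\le CB2^{-Js}$, and likewise for $G'$.

Let $f$ be the density of $\wt Q_G-\wt Q_{G'}$ with respect to $\mathcal N(0,I_n)$. The likelihood ratios of $\mathcal N(u,I_n)$ and $\mathcal N(u',I_n)$ have inner product $e^{u^\top u'}$ under this measure. Therefore
\[
\E f(Z)^2=\iint e^{(L_J\theta(\mu))^\top L_J\theta(\mu')}\,d\Lambda(\mu)\,d\Lambda(\mu')=\sum_{m\ge1}\frac{\|T_m\|^2}{m!},\qquad T_m=\int(L_J\theta)^{\otimes m}\,d\Lambda .
\]
The term $m=0$ vanishes because $\Lambda$ has total mass zero. It follows that
\begin{equation}\label{eq:series}
\TV(\wt Q_G,\wt Q_{G'})\le\sum_{m\ge1}\frac{\|T_m\|}{\sqrt{m!}} .
\end{equation}
Since $L_J=\sum_{j\le J}A_j$, we have $T_m=\sum_{\bj\in\{0,\dots,J\}^m}T_{\bj}$, where
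\[
T_{\bj}=\int A_{j_1}\theta\otimes\dots\otimes A_{j_m}\theta\,d\Lambda .
\]

\emph{Step 2: A bound from smoothness.} Lemma~\ref{lem:matrices} gives
\begin{equation}\label{eq:b1}
\|T_{\bj}\|\le(CB)^m2^{-s|\bj|}.
\end{equation}

\emph{Step 3: A bound from the observed datasets.} Let $m\le M$ and $\eta\in(0,1)$. Let $v_1,\dots,v_m$ be any of the right singular vectors used to define $\cV_{J,M}$. The polarization identity reads
\[
\prod_{l=1}^mv_l^\top\theta=\frac1{2^mm!}\sum_{e\in\{-1,1\}^m}e_1\cdots e_m\Big\{\Big(\sum_le_lv_l\Big)^{\!\top}\theta\Big\}^m .
\]
Each $\sum_le_lv_l$ is zero or a multiple of an element of $\cV_{J,M}$, and has norm at most $m$. Using $m^m/m!\le e^m$ and Lemma~\ref{lem:moments},
\begin{equation}\label{eq:mixed}
\Big|\int\prod_{l=1}^mv_l^\top\theta\,d\Lambda\Big|\le e^m\max_{v\in\cV_{J,M}}\Big|\int(v^\top\theta)^md\Lambda\Big|\le C_\eta^m\sqrt{m!}\,e^{B^2/2}\eps^{1-\eta}.
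\end{equation}
Write the singular value decompositions as $A_j=\sum_i\lambda_{j,i}u_{j,i}v_{j,i}^\top$. For fixed $\bj$, the tensors $u_{j_1,i_1}\otimes\dots\otimes u_{j_m,i_m}$ are orthonormal. Hence
\[
\|T_{\bj}\|^2=\sum_{i_1,\dots,i_m}\Big(\prod_l\lambda_{j_l,i_l}^2\Big)\Big(\int\prod_lv_{j_l,i_l}^\top\theta\,d\Lambda\Big)^2 .
\]
By Lemma~\ref{lem:matrices}, $\sum_i\lambda_{j,i}^2=\|A_j\|_F^2\le C2^j$. Together with \eqref{eq:mixed} this yields
\begin{equation}\label{eq:b2}
\|T_{\bj}\|\le C_\eta^m\sqrt{m!}\,e^{B^2/2}\eps^{1-\eta}\,2^{|\bj|/2}.
\end{equation}

\emph{Step 4: Interpolation.} Fix $b$ with $a<b<2s/(2s+1)$, and set $\eta=1-a/b$. Then $\beta=s(1-b)-b/2$ is positive. Multiply \eqref{eq:b1} raised to the power $1-b$ by \eqref{eq:b2} raised to the power $b$. For $m\le M$ this gives
\[
\frac{\|T_{\bj}\|}{\sqrt{m!}}\le e^{B^2/2}\eps^a\,C^m\Big(\frac{B^{2m}}{m!}\Big)^{(1-b)/2}2^{-\beta|\bj|}.
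\]
The sum of $2^{-\beta|\bj|}$ over $\bj$ is at most $(1-2^{-\beta})^{-m}$. So, for a larger constant $C_1$, and using $x^m/m!\le e^x$,
\[
\frac{\|T_m\|}{\sqrt{m!}}\le e^{B^2/2}\eps^a\,2^{-m}\Big(\frac{(C_1B^2)^m}{m!}\Big)^{(1-b)/2}\le2^{-m}e^{CB^2}\eps^a\qquad(m\le M).
\]
For $m>M$ we sum \eqref{eq:b1} over $\bj$ and obtain
\[
\frac{\|T_m\|}{\sqrt{m!}}\le\frac{(C_2B)^m}{\sqrt{m!}}=e^{-m}\Big(\frac{(eC_2B)^{2m}}{m!}\Big)^{1/2}\le e^{-m}e^{CB^2}.
\]
Inserting the last two displays into \eqref{eq:series}, and adding the truncation errors from Step 1, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sim}}

By Lemma~\ref{lem:matrices} and $2^J\le K$, there are at most $CK$ singular vectors. Hence $|\cV_{J,M}|\le(CK)^M$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart} states that an empirical distribution function of $K$ independent draws is uniformly within $\eps$ of the truth, except with probability $2e^{-2K\eps^2}$. So $G$ itself is accepted, except with probability at most $2(CK)^Me^{-2(\log K)^4}$. This is at most $1/K$ for large $K$. We work on the event that $G$ is accepted.

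Choose $s'<s$ and $a'$ with $a<a'<2s'/(2s+1)$. Then also $a'<2s'/(2s'+1)$. Because $[-1,1]$ has length $2$, we have $\cM(s_2,B)\subset\cM(s_1,2B)$ whenever $s_1\le s_2$. For large $K$, we have $J\ge0$ and $B_K\ge\max\{1,2B\}$, and the grid in the last step of the algorithm contains a point of $[s',s]$. It follows that $\wh s\ge s'$, and that both $G$ and $\wh G$ are distributions on $\cM(s',2B_K)$.

Both are accepted, so $d_v(P_G,P_{\wh G})\le2\eps_K$ for all $v\in\cV_{J,M}$. Also $2^{-J}\le4\bar sK^{-1/(2s+1)}$. Proposition~\ref{prop:key} now gives
\[
\TV(Q_{\wh G},Q_G)\le Ce^{C\sqrt{\log K}}\big(\eps_K^{a'}+K^{-s'/(2s+1)}+K^{-1}\big)\le K^{-a'/2+o(1)} .
\]
This is at most $K^{-a/2}$ for large $K$. \qed

\subsection{Proof of Corollary~\ref{cor:best}}

The length of an equivariant interval is unchanged when $\bY$ is replaced by $\bY-\tau\bw$. So, for each $I\in\mathcal I$, passing between $G$ and $\wh G$ changes coverage by at most $\delta$ and expected length by at most $\bar L\delta$. This gives the coverage claim.

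Take any $I\in\mathcal I$ with $\cvrg(I;G)\ge1-\alpha$. With probability $2\delta/\alpha$, replace it by the interval whose coverage is at least $1-\alpha/2$. The mixture has coverage at least $1-\alpha+\delta$ under $G$, and hence at least $1-\alpha$ under $\wh G$. Its expected length under $\wh G$ is at most $\E_G|I|+(1+2/\alpha)\bar L\delta$. Thus $L^*(\wh G)\le L^*(G)+(1+2/\alpha)\bar L\delta$. Finally, $\E_G|\wh I|\le L^*(\wh G)+2\bar L\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:score}}

We verify \eqref{eq:tradeoff}. Let $p=\lceil s\rceil-1$ and $h_j=H2^{-j}$. Since $2^{-J}\ge\Delta_K$ and $H\to\infty$, we have $h_j/(2p+1)\ge\Delta_K$ for all $j\le J$ once $K$ is large. An interval of this length in $[-H,H]$ then contains at least
\[
\frac{Nh_j}{A(2p+1)}\ge\frac{(\log K)^2}{A}\ge2M
\]
held-out observations. They are consecutive in the sorted order, so each fold receives at least a fraction $1/(4M)$ of them.

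Lemma~\ref{lem:weights} therefore applies in each fold, with masses $1/N$ and $\lambda=h_j/\{4MA(2p+1)\}$. The weights do not depend on the common value of the masses. The bias of $\wh\tau_j^{(l)}$ is at most $Ch_j^s=CH^s2^{-js}$. Its variance is at most $CM/h_j\le CH^{2s}2^j$, because $M\le CH^{2s+1}$.

So \eqref{eq:tradeoff} holds with $\rho=C(\log K)^{s/(2s+1)}$. Since $s/(2s+1)<1/2$, we have $\exp(C\rho\sqrt{\log K})=K^{o(1)}$. The result follows from Proposition~\ref{prop:general} with $\eta$ small. \qed

\subsection{Proof of Proposition~\ref{prop:general}}

\emph{Step 1: The pilots.} By Chebyshev's inequality, $|\wh\tau_0^{(l)}-\tau|>3\rho$ with probability at most $1/4$. By Hoeffding's inequality, $|\wt\tau-\tau|>3\rho$ with probability at most $e^{-M/8}\le K^{-2}$. So all $K$ pilots are within $3\rho$ of their targets, except on an event of probability at most $1/K$. That event contributes at most $1/K$ to $\E|\wh c-\bar c|$.

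From now on we condition on pilots that are all within $3\rho$. This does not change the joint law of the intervals and the first $M$ folds.

\emph{Step 2: Powers of the pilot error.} Fix one application. Let $\delta_j^{(l)}=\E D_j^{(l)}$ for $j\le J$, and let $\delta^{(l)}_{J+1}=\tau-\E\wh\tau_J^{(l)}$. By \eqref{eq:tradeoff},
\[
\sum_{j=0}^{J+1}\delta_j^{(l)}=\tau-\wt\tau,\qquad|\delta_j^{(l)}|\le C\rho2^{-js},\qquad\|D_j^{(l)}\|_{L^2}\le C\rho2^{j/2}.
\]
The first identity gives $(\tau-\wt\tau)^m=\sum_{\bj\in\{0,\dots,J+1\}^m}\prod_l\delta^{(l)}_{j_l}$. By independence of the folds, $\E U_m$ is the part of this sum with $|\bj|\le J$. Using $\sum_{\bj}2^{-\eta|\bj|}\le(1-2^{-\eta})^{-m}$, we obtain
\begin{align*}
|\E U_m-(\tau-\wt\tau)^m|&\le(C\rho)^m\sum_{|\bj|>J}2^{-s|\bj|}\le(C\rho)^m\,2^{-(s-\eta)J},\\
\|U_m\|_{L^2}&\le(C\rho)^m\sum_{|\bj|\le J}2^{|\bj|/2}\le(C\rho)^m\,2^{(1/2+\eta)J}.
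\end{align*}

\emph{Step 3: Bias and variance of the score.} By Lemma~\ref{lem:kernel}, $\|g^{(m)}\|_\infty\le3\Omega^m$. The Taylor polynomial of $g$ of order $M$ at $\wt\tau$ therefore misses $g(\tau)$ by at most
\[
\frac{3(3\Omega\rho)^{M+1}}{(M+1)!}\le3e^{-M}e^{3e\Omega\rho}.
\]
The function $g$ depends only on $I$, so it is independent of $(U_m)_{m\le M}$. Summing the bounds of Step 2 with weights $3\Omega^m/m!$ gives
\[
|\E S-\E g(\tau)|\le3e^{C\Omega\rho}\big(2^{-(s-\eta)J}+e^{-M}\big),\qquad\|S\|_{L^2}\le3e^{C\Omega\rho}2^{(1/2+\eta)J}.
\]
Lemma~\ref{lem:kernel} also gives $|\E g(\tau)-\P(\tau\in I)|\le4\zeta+C/K$.

\emph{Step 4: Averaging.} The $K$ scores are conditionally independent. Their average has standard deviation at most $3e^{C\Omega\rho}2^{(1/2+\eta)J}K^{-1/2}$. Since $2^J\le K^{1/(2s+1)}<2^{J+1}$, both $2^{(1/2+\eta)J}K^{-1/2}$ and $2^{-(s-\eta)J}$ are at most $CK^{-(s-\eta)/(2s+1)}$. The terms $e^{-M}$ and $1/K$ are smaller. Truncating the average to $[0,1]$ cannot increase its distance from $\bar c$. \qed

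\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: Perturbations.} Fix a smooth $\psi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $0<h\le1$ let $\mu^h=(\psi(\cdot/h)-1,\ \psi(\cdot/h))$. Its treatment effect is identically $1$, and $\theta(\mu^h)_i=W_i\psi(x_i/h)/\sigma_i$. Hence, for $\Delta\le h\le1$,
\begin{equation}\label{eq:bump}
\|\theta(\mu^h)\|\le\sqrt{h/\kappa},\qquad\theta^\circ(\mu^h)=\theta(\mu^h)-\bw,\qquad\|\theta^\circ(\mu^h)\|\le1 .
\end{equation}
Choose $c_0\in(0,\sqrt\kappa\,]$ so that $c_0h^s\mu^h\in\cM(s,B/2)$ for all $h\le1$.

Let $\phi(y)=\P\{0\in I(y)\}$, where the probability is over any randomization in $I$. Let $\Gamma(y)=\E\phi(y+Z)$ with $Z\sim\mathcal N(0,I_n)$. Then $\cvrg(I;\mu)=\Gamma(\theta^\circ(\mu))$. Along a unit vector $v$, the first two derivatives of $\Gamma$ are $\E[\phi(y+Z)v^\top Z]$ and $\E[\phi(y+Z)\{(v^\top Z)^2-1\}]$. Since $0\le\phi\le1$, the gradient and Hessian of $\Gamma$ have Euclidean and operator norm at most $1$.

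\emph{Step 2: A point of the class where coverage is sensitive to $\tau$.} By equivariance, $\Gamma(-u\bw)$ is the probability that $u\in I$ on pure noise. It integrates over $u$ to at most $\bar L$, so it is at most $1/4$ somewhere in $[0,4\bar L]$. It is at least $1/2$ at $u=0$. By the mean value theorem, $|\bw^\top\nabla\Gamma(-u\bw)|\ge1/(16\bar L)$ for some $u\in[0,4\bar L]$.

Let $h_1=\min\{1,\kappa/(128\bar L^2)^2\}$. We will take $h_*\le h_1$, so we may assume $\Delta\le h_1$. Put $y_1=\theta^\circ(\mu^{h_1})$ and $f(t)=\bw^\top\nabla\Gamma(ty_1)$. By \eqref{eq:bump} and the Hessian bound,
\[
|f(u)|\ge\frac1{16\bar L}-4\bar L\sqrt{h_1/\kappa}\ge\frac1{32\bar L}.
\]
The pair $u\mu^{h_1}$ may lie outside $\cM(s,B/2)$. To find a smaller multiple with the same property, we use analyticity. The formula
\[
f(z)=\E\Big[\phi(Z)\,\bw^\top(Z-zy_1)\exp\big(zy_1^\top Z-z^2\|y_1\|^2/2\big)\Big]
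\]
extends $f$ to an entire function. By the Cauchy--Schwarz inequality, $|f(z)|\le(1+|z|)e^{3|z|^2/2}$.

Consider all entire functions that obey this growth bound and have maximum modulus at least $1/(32\bar L)$ on $[0,4\bar L]$. By Montel's theorem they form a compact set under locally uniform convergence. By the identity theorem, none vanishes identically on $[0,c_0h_1^s]$. So their maximum modulus on that interval is bounded below by some $\lambda>0$ that depends only on $(s,B,\kappa,\bar L)$. Pick $t_1\in[0,c_0h_1^s]$ with $|f(t_1)|\ge\lambda$.

\emph{Step 3: Part (a).} Let $\mu=t_1\mu^{h_1}$ and $\mu'=\mu+c_0h^s\mu^h$. Both lie in $\cM(s,B)$ and have constant treatment effects. By \eqref{eq:bump}, $\|\theta(\mu)-\theta(\mu')\|\le h^{s+1/2}$. A Taylor expansion of $\Gamma$ at $t_1y_1$ gives
\[
|\cvrg(I;\mu')-\cvrg(I;\mu)|\ge c_0h^s\big(\lambda-\sqrt{h/\kappa}-c_0h^s/2\big).
\]
Set $c=c_0\lambda/2$. Choose $h_*\le\min\{h_1,c^2/4\}$ so small that the bracket is at least $\lambda/2$ for $h\le h_*$. This proves the two inequalities in (a).

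We have $d(P_\mu,P_{\mu'})\le\|\theta(\mu)-\theta(\mu')\|$. Thus \eqref{eq:transfer} would imply $ch^s\le e^{CB^2}(h^{a(s+1/2)}+\Delta^s)$. Take regular grids with $\Delta\to0$, and take for $I$ a fixed-length interval around the difference in means. Letting $h\to0$ then forces $a\le2s/(2s+1)$.

\emph{Step 4: Part (b).} Take $h=K^{-1/(2s+1)}$, and let $G$ be the point mass at $\mu$ or at $\mu'$. The two laws of $(\bY_1,\dots,\bY_K)$ are standard Gaussians whose means are at most $\sqrt Kh^{s+1/2}=1$ apart. By \eqref{eq:gaussTV}, every test between them errs with probability at least $\Phi(-1/2)>0.3$ under one of them. Applying this to the test that picks the coverage value closer to the estimate proves (b).

The same pair applies in Section~\ref{sec:het}. Take Gaussian outcomes on regular grids, and a fixed-length interval around the difference in means on $[-1,1]$. Assumptions~\ref{as:het} and~\ref{as:curve} then hold with $\zeta=0$ and suitable $A,\varsigma$. The two observed regression functions differ only on $[0,h]$, so the additional observations multiply the distance between the means by at most a constant. The testing error therefore stays bounded away from zero.

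\emph{Step 5: Part (c).} Take $h=h_*$. By \eqref{eq:gaussTV}, $|\E_\mu\wt c-\E_{\mu'}\wt c|\le h_*^{s+1/2}\le ch_*^s/2$. The two coverages differ by at least $ch_*^s$. So the absolute bias is at least $ch_*^s/4$ at $\mu$ or at $\mu'$. Averaging over $K$ datasets does not change the bias. \qed

\subsection{Proof of Proposition~\ref{prop:cubic}}

The coverage of $I$ is a strictly decreasing function of the absolute bias of $\gamma^\top\bY$. It is therefore largest at $\mu=0$, and strictly smaller at $\mu^*$. In particular $u(\bY)=\cvrg(I;0)-\wt c(\bY)$ takes values in $[0,1]$. By the definition of $\delta$,
\[
\E_0u\le\delta,\qquad\E_{\mu^*}u\ge\cvrg(I;0)-\cvrg(I;\mu^*)-\delta .
\]
Viewing $u$ as a randomized test, the Neyman--Pearson lemma gives $\E_{\mu^*}u\le\Phi(\Phi^{-1}(\delta)+\|\theta(\mu^*)\|)$. \qed

\section{Supporting Lemmas}

\begin{lemma}\label{lem:weights}
Let finitely many points $x_i$ carry masses $\nu_i>0$, let $p\ge0$ be an integer, and let $h>0$. Suppose that every open subinterval of $[-h,h]$ of length $h/(2p+1)$ has mass at least $\lambda>0$. Then there are weights $\omega_i$, vanishing for $|x_i|>h$, such that
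\[
\sum_i\omega_iR_{W_i}(x_i)=R_1(0)-R_0(0),\qquad\sum_i|\omega_i|\le C_p,\qquad\sum_i\omega_i^2/\nu_i\le C_p/\lambda,
\]
where the identity holds for all polynomials $R_0,R_1$ of degree at most $p$. The associated estimate of the jump is $\sum_i\omega_iY_i$.
\end{lemma}

\begin{proof}
Let $h'=h/(2p+1)$ and $E_l=(2lh',(2l+1)h')$ for $l=0,\dots,p$. Independently for each $l$, draw an index $i_l$ with $x_{i_l}\in E_l$, with probability proportional to its mass. The selected points lie in $(0,h)$ and are at least $h'$ apart. Lagrange interpolation gives $R_1(0)=\sum_l\ell_lR_1(x_{i_l})$, with coefficients $|\ell_l|\le(2p+1)^p$ that do not depend on $R_1$.

For $x_i\in E_l$ set $\omega_i=\E[\ell_l\mathbf 1\{i_l=i\}]$, and give the other treated points weight zero. Then $\sum_{x_i\ge0}\omega_iR_1(x_i)=R_1(0)$. Moreover $|\omega_i|\le(2p+1)^p\nu_i/\nu(E_l)$, where $\nu(E_l)\ge\lambda$ is the mass of $E_l$. Both bounds follow on this side. Repeat the construction on $(-h,0)$ and change the sign.
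\end{proof}

\begin{lemma}\label{lem:matrices}
Let Assumption~\ref{as:gauss} hold, with $0<s\le p+1$ and $2^{-J}\ge(2p+1)\Delta$. For $0\le j\le J$ and $\mu\in\cM(s,B)$, the matrices in \eqref{eq:A} satisfy, with $C=C(p,\kappa)$,
\begin{gather*}
\|L_j\theta(\mu)-\theta^\circ(\mu)\|\le CB2^{-js},\qquad\|A_j\theta(\mu)\|\le CB2^{-js},\\
\|A_j\|_F^2\le C2^j,\qquad\operatorname{rank}A_j\le C2^j .
\end{gather*}
\end{lemma}

\begin{proof}
Each cell lies on one side of the cutoff. On it, the observed regression function is within $B2^{-js}$ of a Taylor polynomial of degree at most $p$. Since $\nu$ is a probability measure, $\|\Pi_j\theta-\theta\|\le B2^{-js}$.

We have $\gamma_j=(\omega_i\sigma_i)_{i\le n}$, with the weights of Lemma~\ref{lem:weights} for $h=2^{-j}$ and $\lambda=\kappa h/(2p+1)$. Taylor expansion at $0$ gives $|\gamma_j^\top\theta-\tau|\le CB2^{-js}$. As $\|\bw\|\le1$, the first claim follows. The second follows by the triangle inequality, using $\|\theta^\circ\|\le3B$ when $j=0$.

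Finally, $\|\Pi_j\|_F^2=\operatorname{rank}\Pi_j\le(p+1)2^{j+1}$ and $\|\gamma_j\|^2=\sum_i\omega_i^2/\nu_i\le C2^j$. These give the last two claims.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\xi,\xi'$ take values in $[-B,B]$. Let $F,F'$ be the distribution functions of $\xi+Z$ and $\xi'+Z$, where $Z$ is an independent standard normal variable. Suppose that $\sup|F-F'|\le\eps$ or $\int|F-F'|\le\eps$. Then, for $0<\eta<1$ and $m\ge1$,
\[
|\E\xi^m-\E\xi'^m|\le C_\eta^m\sqrt{m!}\,e^{B^2/2}\eps^{1-\eta}.
\]
\end{lemma}

\begin{proof}
The Hermite polynomials $\mathrm{He}_m(y)=\E(y+\mathrm iZ)^m$ satisfy $\E\,\mathrm{He}_m(x+Z)=x^m$ and $\mathrm{He}_m'=m\,\mathrm{He}_{m-1}$. Write $R=|F-F'|$. Gaussian tails give
\[
R(y)\le\exp\{-(|y|-B)_+^2/2\}\le\exp(B^2/2-y^2/4).
\]
Integration by parts therefore yields $|\E\xi^m-\E\xi'^m|\le m\int|\mathrm{He}_{m-1}|\,R$.

Set $t=\eta/4$. For integers $k\ge0$ and $x\ge0$ we have $x^k\le\sqrt{k!}\,t^{-k/2}e^{tx^2/2}$. Applying this with $x^2=y^2+Z^2$ gives
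\[
|\mathrm{He}_k(y)|\le(1-t)^{-1/2}\sqrt{k!}\,t^{-k/2}e^{\eta y^2/8}.
\]
It remains to show that $\int e^{\eta y^2/8}R(y)\,dy\le C_\eta e^{B^2/2}\eps^{1-\eta}$. If $\sup R\le\eps$, this follows from $R\le\eps^{1-\eta}R^\eta$ and the tail bound. If $\int R\le\eps$, H\"older's inequality bounds the integral by $\eps^{1-\eta}(\int e^{y^2/8}R)^\eta$, and the tail bound applies again.
\end{proof}

\begin{lemma}\label{lem:kernel}
The function $g$ in \eqref{eq:score} satisfies $\|g^{(m)}\|_\infty\le3\Omega^m$ for all $m\ge0$. Under Assumption~\ref{as:curve}, with $\Omega$ as in \eqref{eq:tuning} and $K\ge3$,
\[
\sup_t|\E g(t)-\P(t\in I)|\le4\zeta+C_\varsigma/K .
\]
\end{lemma}

\begin{proof}
The function $V$ is the de la Vall\'ee Poussin kernel. Its Fourier transform is $\wh V(\omega)=2(1-|\omega|)_+-(1-2|\omega|)_+$, which equals $1$ on $[-1/2,1/2]$. The two triangular functions are transforms of probability densities, so $\|V\|_1\le3$.

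Write $V_\Omega=\Omega V(\Omega\,\cdot)$. Then $g=\mathbf 1_I*V_\Omega$ is bounded by $3$ and has spectrum in $[-\Omega,\Omega]$. Bernstein's inequality \citep[Chapter 11]{Boas} states that $\|f'\|_\infty\le\Omega\|f\|_\infty$ for bounded $f$ with spectrum in this interval. Iterating it gives the first claim.

Let $\varphi$ be the $\mathcal N(0,\varsigma^2)$ density, and let $f=\varphi*V_\Omega-\varphi$. Its transform $\wh f(\omega)=e^{-\varsigma^2\omega^2/2}\{\wh V(\omega/\Omega)-1\}$ is Lipschitz and vanishes for $|\omega|\le\Omega/2$. For $|\omega|\ge\Omega/2$ we have $e^{-\varsigma^2\omega^2/2}\le K^{-1}e^{-\varsigma^2\omega^2/4}$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|f\|_1\le\|\wh f\|_2+\|\wh f'\|_2\le C_\varsigma/K .
\]
Let $F(t)=\P(t\in I)$, so that $\E g=F*V_\Omega$. By Assumption~\ref{as:curve}, $F=\bar F*\varphi+R$ with $0\le\bar F\le1$ and $\|R\|_\infty\le\zeta$. Hence
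\[
\|F*V_\Omega-F\|_\infty\le\|\bar F*f\|_\infty+\|R*V_\Omega\|_\infty+\|R\|_\infty\le C_\varsigma/K+4\zeta .\qedhere
\]
\end{proof}

\end{document}
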